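# Gain-Independent Sampling and Latency Bounds for Monotone Deadband Voltage Control with Safe Gradient Flow on Linearized Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Cui, Cortés and Shi combined a learned monotone deadband policy with a cost gradient and a barrier filter. They proved convergence to the optimal steady state in continuous time, assuming a bound on the policy gain and a large barrier parameter. We remove both assumptions and obtain an exponential rate.

Our main result concerns the sampled algorithm on a linearized feeder whose optimal voltages lie strictly inside the deadband. We give an explicit bound on the sampling period, measurement delay and inverter response time under which every monotone deadband policy, however steep in the voltage, converges exponentially to the optimum. The policy may be updated at every step, provided that it is weakened only slowly.

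The bound is governed by a weighted degeneracy of the reactance matrix. On every feeder, with zero voltage disturbance and symmetric limits, the same quantity gives a sampling threshold beyond which some policy fails. The ratio of the two thresholds depends only on the cost coefficients and the barrier parameter.

## I. Introduction

Inverters on a distribution feeder have two jobs. They must bring the voltages back into their permitted band soon after a disturbance, and they must then settle at an economical operating point.

The second job is well understood for local controllers, whose equilibria minimize a convex cost [2]–[4], and small step sizes are known to tolerate delays [5]. For the first job, reinforcement learning has produced nonlinear policies whose stability rests on monotonicity [6], [7].

Feng, Cui, Cortés and Shi [1] joined the two approaches through the safe gradient flow of [8]. Their Theorem 1 gives asymptotic stability of the optimum if the barrier parameter is large enough and

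$$2\sigma_{\max}(K(v))\le\sigma_{\min}(CX^{-1}+I)\quad\text{for all }v. \tag{1}$$

Here $K(v)$ holds the secant gains of the policy, $C$ the cost coefficients and $X$ the voltage sensitivities. That theorem treats a fixed policy in continuous time with instantaneous inverters. The algorithm in [1] is sampled, and it updates the policy while it runs.

Later guarantees for sampled controllers also depend on the gain. Yuan et al. [9, Thm. III.3, Prop. III.5] prove global and input-to-state stability for monotone curves with Lipschitz constant $L_\phi$, using a step size below $2/(1+L_\phi^2\|X\|^2)$. The online gain updates of [10] and the saturated deadband controller of [11] require $0\prec K\prec2X^{-1}$. The subgradient scheme of [3] tolerates steep curves, but it is a different controller, which evaluates the inverse curve. In continuous time, [12] removes timescale separation under a small-gain condition on the steady-state maps. This leaves the following question.

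> *Can the sampling period be fixed before training, so that every monotone policy converges to the optimum?*

For the controller of [1] it can, provided that the optimal voltages are strictly inside the band. The policy vanishes near those voltages, and the filter bounds its action elsewhere. Hence the filtered policy lies in a fixed sector, whatever its slope. We obtain three results on the linearized model.

- **Sampled algorithm.** Under this strict margin, one explicit latency bound gives exponential convergence and input-to-state stability for all monotone deadband policies. It covers unequal delays, inverter dynamics and policy updates that weaken the response slowly (Theorem 1).
- **Continuous time.** The theorem of [1] holds without (1), for every barrier parameter, with an exponential rate. No strict margin is needed (Theorem 2).
- **Sharpness.** The dependence of the sampling bound on the network is of the right order on every feeder, as shown at a symmetric operating point (Theorem 3).

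The proofs build on known ideas. Our potential extends that of [2], [3], and its one-step decrease is the generalized conditional gradient argument [13]. Replacing a slope bound by monotonicity and a sector bound goes back to Tsypkin [14], for linear plants with memoryless feedback. The summation over delays follows [15], and the ordering of buses is a weighted form of that in [16]. The new steps are a dissipation inequality for the filtered policy (Lemma 2) and a network constant that controls both convergence and failure.

Section II gives the model and Section III the controller. Section IV states and proves the guarantees. Section V works through an example, and Section VI concludes.

## II. Model & Preliminaries

### A. Branch Flow Model

Consider a radial feeder with buses $1,\dots,n$ besides the substation. The linearized branch flow equations give the squared voltage magnitudes as

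$$v=Xq+v^{env}, \tag{2}$$

where $q$ is the reactive injection and $v^{env}$ collects the uncontrolled terms. The matrix $X$ is symmetric, positive definite and entrywise nonnegative [2], and we use no other property. If only some buses are controlled, $X$ can be replaced by a principal submatrix.

We write $\|z\|_X^2=z^\top Xz$ and $t_+=\max\{t,0\}$, and $\|X\|$ is the spectral norm. Absolute values and inequalities of vectors are componentwise.

### B. Voltage Control Problem

Let $\mathcal S_q=\prod_i[\underline q_i,\bar q_i]$, with widths $\Delta_i=\bar q_i-\underline q_i>0$, and let $\mathcal S_v=\prod_i[\underline v_i,\bar v_i]$. For $C=\operatorname{diag}(c_i)\succ0$, the steady-state problem is

$$\min_{q\in\mathcal S_q}F(q)=\tfrac12q^\top(C+X)q+q^\top(v^{env}-v^{nom}\mathbf 1). \tag{3}$$

Its gradient $\nabla F_i=c_iq_i+v_i-v^{nom}$ is available locally. Denote the minimizer by $q^*$ and its voltage by $v^*$.

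**Assumption 1.** As in [1], $v^*\in\mathcal S_v$.

The *margin* of bus $i$ is $m_i=\min\{\bar v_i-v_i^*,\ v_i^*-\underline v_i\}\ge0$. Capacity limits may be binding at $q^*$.

## III. The Controller and Its Sampled Implementation

Given a policy $\pi_i$ and a barrier parameter $\alpha>0$, the control law of [1] is

$$f_i(q_i,v_i)=\big[\pi_i(q_i,v_i)-c_iq_i-v_i+v^{nom}\big]_{\alpha(\underline q_i-q_i)}^{\alpha(\bar q_i-q_i)}, \tag{4}$$

where the brackets denote projection onto the indicated interval. The flow analyzed in [1] is $\dot q=f(q,Xq+v^{env})$. With sampling period $h>0$, the algorithm is

$$q^{k+1}=q^k+hf^k(q^k,\hat v^k),\qquad q^0\in\mathcal S_q. \tag{5}$$

Here $q^k$ is the command, $\hat v^k$ is the measured voltage, and $f^k$ is (4) with the current policy $\pi^k$. The measurement may differ from $v^k=Xq^k+v^{env}$ as follows.

**Assumption 2.** There are weights $w_l\ge0$ and vectors $d^k$ such that

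$$|\hat v^k-v^k-d^k|\le\sum_{l=1}^{k}w_l\,X\,|q^{k-l+1}-q^{k-l}|. \tag{6}$$

The vector $d^k$ represents load variation, noise and linearization error. For a rate $\gamma>0$, define the *latency*

$$H=h+2h\sum_{l\ge1}w_l\,e^{\gamma hl/2}. \tag{7}$$

Exact measurements and instantaneous inverters give $H=h$.

To interpret (6), let $q^{k+1}$ be issued at time $kh$. Suppose inverter $j$ is linear and time-invariant, starts at rest at $q_j^0$, and has step response $r_j(t)\to1$, with $r_j(t)=0$ for $t\le0$. Suppose each measurement has its own time-varying delay of at most $\theta$. Superposition gives (6) with

$$w_l=\sup\{|1-r_j(t)|:\ 1\le j\le n,\ t\ge lh-\theta\}.$$

For first-order inverters with time constants at most $\tau$, we have $h\sum_lw_l\le\theta+\tau$. In that case $\lim_{\gamma\to0}H\le h+2\theta+2\tau$.

## IV. Stability and Optimality Guarantees at Arbitrary Gain

Fix a number $\ell\ge0$.

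**Definition 1 (Monotone deadband policy).** A policy is *admissible* if each $\pi_i:[\underline q_i,\bar q_i]\times\mathbb R\to\mathbb R$

1. vanishes for $v_i\in[\underline v_i,\bar v_i]$;
2. is nonincreasing in $v_i$;
3. is nonincreasing and $\ell$-Lipschitz in $q_i$.

No slope bound, amplitude bound or continuity in $v_i$ is imposed. The policies $\pi_i(v_i)$ of [1, Def. 1] are admissible with $\ell=0$.

Put $\bar a_i=c_i$ if $\nabla F_i(q^*)=0$, and $\bar a_i=\alpha$ otherwise. Define

$$\mu=\min\{\alpha,\min_ic_i\},\qquad a=\max\{\alpha,\ \ell+\max_ic_i\},\qquad \bar a=\max_i\bar a_i,\qquad\kappa=\bar a/\mu\ge1.$$

For example, $\kappa=1$ if the $c_i$ are equal and at most $\alpha$, and no capacity limit binds. When all margins are positive, define

$$\Lambda=\max_{\emptyset\ne\mathcal A\subseteq\{1,\dots,n\}}\ \min_{i\in\mathcal A}\ \frac1{m_i}\sum_{j\in\mathcal A}X_{ij}\Delta_j,\qquad L=\|X\|+2\alpha\Lambda. \tag{8}$$

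Thus $\Lambda$ is large when some group of inverters can drive *all of its own voltages* far beyond their margins. Finally, let $B=\operatorname{diag}(\beta_i)$ with $\beta_i=\max\{1,\alpha\Delta_i/m_i\}$. These constants are the same for all admissible policies.

Successive policies must satisfy, for all $i$ and $q_i$,

$$\begin{aligned}\pi_i^{k+1}(q_i,v_i+\gamma hm_i)&\le\pi_i^k(q_i,v_i)&&\text{for }v_i>\bar v_i,\\ \pi_i^{k+1}(q_i,v_i-\gamma hm_i)&\ge\pi_i^k(q_i,v_i)&&\text{for }v_i<\underline v_i.\end{aligned} \tag{9}$$

A fixed policy satisfies (9), and so does any update that strengthens the response. A response may also recede from the band, at speed at most $\gamma m_i$. The policies need not converge.

**Theorem 1 (Gain-independent stability and optimality).** *Let Assumptions 1 and 2 hold with all $m_i>0$, and let $0<\gamma\le\mu/8$. Suppose that*

$$ha\le1,\qquad HL\le\frac1{10\kappa}, \tag{10}$$

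*and that for some $\bar d\ge0$ and all $k$,*

$$\|d^k\|_B^2\le\frac{\mu}{30\kappa}\|q^k-q^*\|_X^2+\bar d^{\,2}. \tag{11}$$

*Then, for every sequence of admissible policies satisfying (9), the iterates (5) remain in $\mathcal S_q$ and*

$$\|q^k-q^*\|_X^2\le2e^{-\gamma hk}\big(F(q^0)-F(q^*)\big)+\frac{38\kappa}{\gamma}\bar d^{\,2}. \tag{12}$$

If $\bar d=0$, convergence is exact. This includes a nonlinear grid $\hat v^k=V(q^k)$ whose error $V(q)-Xq-v^{env}$ obeys (11) with $\bar d=0$. Since $|v_i^k-v_i^*|^2\le X_{ii}\|q^k-q^*\|_X^2$, estimate (12) then also bounds the time after which $v^k$ stays in $\mathcal S_v$, uniformly over policies.

**Theorem 2 (Continuous time).** *Let Assumption 1 hold. For every $\alpha>0$, every locally Lipschitz admissible policy and every $q(0)\in\mathcal S_q$, the solution of $\dot q=f(q,Xq+v^{env})$ remains in $\mathcal S_q$ and satisfies*

$$\|q(t)-q^*\|_X^2\le2e^{-\mu t}\big(F(q(0))-F(q^*)\big).$$

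Theorem 2 contains [1, Thm. 1]. The next result shows that $L$ is the right network constant.

**Theorem 3 (Failure on every feeder).** *Let $X$, $C$, $\alpha$, $\Delta$ and $m>0$ be arbitrary. Take $v^{env}=v^{nom}\mathbf 1$, $\underline q=-\bar q$ and bands $[v^{nom}-m_i,\,v^{nom}+m_i]$, so that $q^*=0$. Suppose $ha\le1$.*

*(a) Let measurements be refreshed every $M\ge1$ steps, so that $\hat v^k=v^{M\lfloor k/M\rfloor}$, and put*

$$\sigma=\frac{1-(1-h\alpha)^M}{1+(1-h\alpha)^M}.$$

*If $\sigma\Lambda>2$, then (5) has a nonzero periodic orbit for some fixed, smooth, admissible policy.*

*(b) If $\hat v^k=v^k$ and $hL\ge10$, then $q^*$ fails to be globally asymptotically stable for some such policy.*

The bound on $hL$ in (10) therefore cannot be raised by a factor of $100\kappa$, whatever the size or topology of the feeder.

The proofs use two lemmas. Let

$$\Psi_i(t)=\min\{t^2,\ m_i|t|\},\qquad\Psi(u)=\sum_i\Psi_i(u_i).$$

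**Lemma 1.** *If all $m_i>0$ and $0\le u\le\alpha\Delta$, then $\|u\|_X^2\le L\,\Psi(u)$.*

*Proof.* Start from the set of all buses, and repeatedly remove a bus that attains the inner minimum in (8) for the current set. Number the buses in order of removal. Then $\sum_{j\ge i}X_{ij}\Delta_j\le\Lambda m_i$ for each $i$.

Write $u=u'+u''$, where $u'$ keeps the entries with $u_i\le m_i$ and $u''$ keeps the rest. Then $\|u'\|_X^2\le\|X\|\Psi(u')$. By symmetry and nonnegativity of $X$,

$$\|u''\|_X^2\le2\sum_iu_i''\sum_{j\ge i}X_{ij}u_j''\le2\alpha\Lambda\sum_im_iu_i''=2\alpha\Lambda\,\Psi(u'').$$

The triangle and Cauchy–Schwarz inequalities give $\|u\|_X^2\le(\|X\|+2\alpha\Lambda)(\Psi(u')+\Psi(u''))$. ∎

The removal procedure also computes $\Lambda$ in $O(n^2)$ operations, as the largest minimum encountered. Indeed, when the first member of an optimal $\mathcal A$ is removed, the current set contains $\mathcal A$, so the minimum at that step is at least $\Lambda$.

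For the second lemma, fix a bus and drop its index. Use the coordinates $z=q-q^*\in J=[\underline q-q^*,\bar q-q^*]$ and $y=\hat v-v^*$. Write (4) as $f(z,y)$. With $b=\nabla F_i(q^*)$, the quantity being projected is $\pi-b-cz-y$. Set

$$\varepsilon=\frac1{2\kappa},\qquad\lambda=\frac{\mu}{1+\varepsilon}\in\Big[\frac{2\mu}3,\ \mu\Big].$$

**Lemma 2.** *Let Assumption 1 hold and $ha\le1$. Each admissible policy has a function $N:J\to[0,\infty)$, independent of $h$, with the following properties. Let $z\in J$, $y\in\mathbb R$, $f=f(z,y)$ and $z^+=z+hf$.*

*(a) We have $z^+\in J$, $N(z)\le bz+\frac c2z^2$, and*

$$\frac{N(z^+)-N(z)}h+yf\le-\mu\,\big(N(z)+zy\big)_+. \tag{13}$$

*(b) Let $m>0$, $S=N/(1+\varepsilon)$ and $u=\max\{|f|,|f+\lambda z|\}$. Then $u\le\alpha\Delta$ and*

$$\frac{S(z^+)-S(z)}h+y(f+\lambda z)\le-\frac\mu4S(z)-\frac{\Psi(u)}{15\kappa}. \tag{14}$$

*(c) If two successive policies satisfy (9), then $N^{k+1}\le(1+\gamma h)N^k$.*

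*Proof.* The function $f$ is nonincreasing in $y$. Its difference quotients in $z$ lie in $[-a,-\mu]$, because it is the median of three functions with that property. It is nonnegative at the left end of $J$ and nonpositive at the right end. So $f(\cdot,y)$ has a unique zero $\psi(y)\in J$, and $\psi$ is nonincreasing.

The policy vanishes at $y=0$, so the optimality conditions of (3) give $f(0,0)=0$. Thus $\psi(0)=0$. Define the convex function

$$N(z)=\int_0^\infty(\psi(s)-z)_+\,ds+\int_{-\infty}^0(z-\psi(s))_+\,ds. \tag{15}$$

*Bounds on $N$.* Put $g=f(z,0)$. We claim that

$$N(z)\le bz+\tfrac c2z^2,\qquad g=-Az\ \text{ for some }A\in[\mu,\bar a],\qquad\Psi(g)\le2\bar aN(z). \tag{16}$$

These are trivial for $z=0$, and by symmetry we may take $z<0$. Then $b\le0$, the second integral in (15) vanishes, and Tonelli's theorem gives

$$N(z)=\int_z^0\operatorname{meas}\{s>0:f(z',s)>0\}\,dz'. \tag{17}$$

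For $s>0$ the policy is nonpositive, so $f(z',s)>0$ forces $s<-b-cz'$. Integrating proves the first claim.

On $[z,0]$ we have $f(z',0)=\min\{-b-cz',\ \alpha(\bar q-q^*-z')\}$. If $b=0$, this gives $g\le c|z|$. If $b<0$, then $q^*=\bar q$ and $g\le\alpha|z|$. Since also $g\ge\mu|z|$, the second claim follows.

The same formula shows that $f(\cdot,0)$ is concave on $[z,0]$, so $f(z',0)\ge gz'/z$. The policy vanishes for $0\le s\le m$, and there $f(z',s)\ge f(z',0)-s$. The integrand in (17) is therefore at least

$$\min\{m,\ gz'/z\}\ge(z'/z)\min\{m,g\}.$$

Hence $N(z)\ge\frac12|z|\min\{m,g\}$. Together with $g\le\bar a|z|$, this proves the third claim.

*Part (a).* For fixed $y$, set

$$\Gamma(z)=N(z)+zy-\int_0^y\psi(s)\,ds=\int_y^\infty(\psi(s)-z)_+\,ds+\int_{-\infty}^y(z-\psi(s))_+\,ds.$$

This function is convex and nonnegative, and it vanishes at $\psi(y)$. Since $\int_0^y\psi\le0$, we have $\Gamma(z)\ge(N(z)+zy)_+$.

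The bounds on the difference quotients give $z^+=z+t(\psi(y)-z)$ for some $t\in[h\mu,ha]\subseteq[0,1]$. Hence $z^+\in J$, and convexity gives $\Gamma(z^+)\le(1-h\mu)\Gamma(z)$. This implies (13).

*Part (b).* Let $\rho=f-g$. Monotonicity gives $y\rho\le0$. If $|y|\le m$, the policy vanishes and $|\rho|\le|y|$. If $|y|>m$, then $|y\rho|\ge m|\rho|$. In both cases $y\rho\le-\Psi(\rho)$. By (16),

$$yf+\bar azy=(\bar a-A)zy+y\rho\le\bar a\,\big(N(z)+zy\big)_+-\Psi(\rho).$$

Multiply by $\varepsilon$ and add (13). Using $\varepsilon\bar a=\mu/2$ and then $(N+zy)_+\ge N+zy$, we get

$$\frac{N(z^+)-N(z)}h+y\big((1+\varepsilon)f+\mu z\big)\le-\frac\mu2N(z)-\frac{\Psi(\rho)}{2\kappa}\le-\frac\mu4N(z)-\frac{\Psi(g)}{8\kappa}-\frac{\Psi(\rho)}{2\kappa}. \tag{18}$$

The last step uses (16).

Both $f$ and $g$ lie in the projection interval of (4), which has length $\alpha\Delta$ and contains $0$. So $|f|,|\rho|\le\alpha\Delta$. The number $f+\lambda z=\rho+(1-\lambda/A)g$ lies between $\rho$ and $f$. Hence $u\le\alpha\Delta$ and $u\le|\rho|+|g|$.

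On $[0,\infty)$ the function $\sqrt\Psi$ is increasing, concave and zero at zero, so it is subadditive. By Cauchy–Schwarz,

$$\Psi(u)\le\Big(\sqrt{\Psi(g)}+\sqrt{\Psi(\rho)}\Big)^2\le10\kappa\Big(\frac{\Psi(g)}{8\kappa}+\frac{\Psi(\rho)}{2\kappa}\Big).$$

Insert this into (18) and divide by $1+\varepsilon\le3/2$ to obtain (14).

*Part (c).* Let $\eta=1+\gamma h$ and $s>0$. We claim that

$$\pi^{k+1}(q,v^*+\eta s)\le\pi^k(q,v^*+s).$$

If $v^*+s\le\bar v$, the right side is zero and the left side is nonpositive. Otherwise $s>m$, so $\eta s\ge s+\gamma hm$, and the claim follows from (9) and monotonicity.

Consequently $f^{k+1}(z,\eta s)\le f^k(z,s)$ for all $z$, and so $\psi^{k+1}(\eta s)\le\psi^k(s)$. For $s<0$ the inequalities are reversed. A change of variables in (15) gives $N^{k+1}\le\eta N^k$. ∎

### A. Proof of Theorem 1

Lemma 2(a) keeps $q^k$ in $\mathcal S_q$. Put $z^k=q^k-q^*$ and $\xi^k=\hat v^k-v^k$, so that $y^k=Xz^k+\xi^k$. Write $f^k$ for the action taken at step $k$. Let $S_i^k$ and $u_i^k$ be given by Lemma 2(b), and put $u^k=0$ for $k<0$. Define

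$$W^k=\tfrac12\|z^k\|_X^2+\sum_iS_i^k(z_i^k).$$

The upper bound in Lemma 2(a) gives

$$W^0\le\nabla F(q^*)^\top z^0+\tfrac12\|z^0\|_{X+C}^2=F(q^0)-F(q^*).$$

*One step.* Since $X$ is entrywise nonnegative and $|f^k|\le u^k$,

$$\tfrac12\|z^{k+1}\|_X^2\le\tfrac12\|z^k\|_X^2+h(Xz^k)^\top f^k+\tfrac{h^2}2\|u^k\|_X^2.$$

Add $h$ times the sum of (14) over the buses. The terms $(Xz^k)^\top f^k$ cancel, and a term $-h\lambda\|z^k\|_X^2$ remains. Use $\lambda\ge\mu/8+\mu/2$, and apply Lemma 2(c) to pass to the next policy. This gives

$$W^{k+1}\le(1+\gamma h)\big[(1-\mu h/4)W^k+hR^k\big]\le e^{-\gamma h}W^k+(1+\gamma h)hR^k, \tag{19}$$

where the second inequality uses $\gamma\le\mu/8$, and

$$R^k=-\frac\mu2\|z^k\|_X^2-\frac{\Psi(u^k)}{15\kappa}+\frac h2\|u^k\|_X^2+|\xi^k|^\top u^k.$$

*Measurement errors.* By (6) and Cauchy–Schwarz in the $X$ inner product,

$$|\xi^k|^\top u^k\le|d^k|^\top u^k+h\sum_{l\ge1}w_l\|u^k\|_X\|u^{k-l}\|_X.$$

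Since $u_i^k\le\alpha\Delta_i$, we have $\Psi_i(u_i^k)\ge(u_i^k)^2/\beta_i$. Young's inequality and (11) then yield

$$|d^k|^\top u^k\le\frac{\Psi(u^k)}{60\kappa}+15\kappa\|d^k\|_B^2\le\frac{\Psi(u^k)}{60\kappa}+\frac\mu2\|z^k\|_X^2+15\kappa\bar d^{\,2}.$$

The remaining dissipation is $\Psi(u^k)/(20\kappa)$. By Lemma 1 and (10), it is at least $\frac H2\|u^k\|_X^2$. Using (7), we obtain

$$R^k\le15\kappa\bar d^{\,2}+h\sum_{l\ge1}w_l\Big(\|u^k\|_X\|u^{k-l}\|_X-e^{\gamma hl/2}\|u^k\|_X^2\Big).$$

*Summation.* Put $x_j=e^{\gamma hj/2}\|u^j\|_X$, which is zero for $j<0$. By Cauchy–Schwarz,

$$\sum_{j=0}^{k-1}e^{\gamma hj}\big(R^j-15\kappa\bar d^{\,2}\big)\le h\sum_{l\ge1}w_le^{\gamma hl/2}\sum_{j=0}^{k-1}\big(x_jx_{j-l}-x_j^2\big)\le0.$$

Iterating (19) therefore gives

$$W^k\le e^{-\gamma hk}W^0+15\kappa\bar d^{\,2}\,\frac{(1+\gamma h)h}{1-e^{-\gamma h}}.$$

We have $1-e^{-t}\ge t/(1+t)$ for $t\ge0$, and $\gamma h\le1/8$. So the last term is at most $15(9/8)^2\kappa\bar d^{\,2}/\gamma\le19\kappa\bar d^{\,2}/\gamma$. Since $\|z^k\|_X^2\le2W^k$, estimate (12) follows. ∎

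### B. Proof of Theorem 2

Let $E(z)=\frac12\|z\|_X^2+\sum_iN_i(z_i)$. Take an Euler step of length $h\le1/a$ and sum (13) with $y=Xz$. Lemma 2(a) does not need positive margins, so

$$E(z^+)\le E(z)-h\mu\Big(\sum_iN_i(z_i)+\|z\|_X^2\Big)+\frac{h^2}2\|f\|_X^2\le(1-h\mu)E(z)+\frac{h^2\alpha^2}2\|\Delta\|_X^2.$$

After $k$ steps of length $h=t/k$,

$$\tfrac12\|z^k\|_X^2\le e^{-\mu t}\big(F(q(0))-F(q^*)\big)+\frac{h\alpha^2}{2\mu}\|\Delta\|_X^2.$$

The Euler polygons stay in $\mathcal S_q$, where the vector field is Lipschitz. They converge to the solution as $k\to\infty$, which proves both assertions. ∎

### C. Proof of Theorem 3

*Part (a).* Write $y=v-v^{nom}\mathbf 1$ and $\hat m_i=\sigma\Lambda m_i/2>m_i$. Let $\mathcal A$ attain the maximum in (8). Since $\Delta=2\bar q$,

$$\sum_{j\in\mathcal A}X_{ij}\,\sigma\bar q_j\ge\hat m_i\qquad(i\in\mathcal A). \tag{20}$$

Choose $\pi_i$ to be a smooth, odd, nonincreasing function of $y_i$ that vanishes on $[-m_i,m_i]$ and satisfies $\pi_i(\hat m_i)\le-(2\alpha+c_i)\bar q_i$. For $y_i\ge\hat m_i$ the lower limit in (4) is active, so $f_i=-\alpha(\bar q_i+q_i)$.

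Let $\Phi_i(q_i,y_i)$ be the result of $M$ steps from $q_i$ with the measurement held at $y_i$. It is continuous and jointly odd, and it takes values in $[-\bar q_i,\bar q_i]$. Because $ha\le1$, it is nondecreasing in $q_i$ and nonincreasing in $y_i$.

Hence the equation $q_i+\Phi_i(q_i,y_i)=0$ has a unique solution $T_i(y_i)\in[-\bar q_i,\bar q_i]$. This solution is continuous in $y_i$ and nonnegative for $y_i\ge0$. For $y_i\ge\hat m_i$,

$$\Phi_i(q_i,y_i)=-\bar q_i+(1-h\alpha)^M(q_i+\bar q_i),\qquad\text{so}\qquad T_i(y_i)=\sigma\bar q_i.$$

By (20) and nonnegativity of $X$, the map $q\mapsto T(Xq)$ sends the compact convex set

$$\{q:\ 0\le q\le\bar q,\ \ q_i=\sigma\bar q_i\text{ for }i\in\mathcal A\}$$

into itself. Brouwer's theorem gives a fixed point $q^0\ne0$. Starting there, $q^M=-q^0$, and oddness gives $q^{2M}=q^0$.

*Part (b).* If $hL\ge10$, then $h\|X\|\ge2$ or $h\alpha\Lambda>4$. In the first case, the iteration near $0$ is linear with matrix $I-h(C+X)$, which has an eigenvalue below $-1$. In the second case, part (a) applies with $M=1$, because $\sigma=h\alpha/(2-h\alpha)>h\alpha/2$. ∎

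Part (a) also shows that faster stepping cannot compensate for old measurements. We have $\sigma\ge\tanh(\alpha Mh/2)$. If $\Lambda\ge4$ and $Mh\ge5/(\alpha\Lambda)$, then $\sigma\Lambda\ge4\tanh(5/8)>2$, however small $h$ is.

### D. Consequences for Transient Policy Design

The network of [1] uses two nonincreasing stacked ReLU functions. The first, $\xi_i^+\le0$, vanishes for $v_i\le\bar v_i$. The second, $\xi_i^-\ge0$, vanishes for $v_i\ge\underline v_i$. With $0\le c_0<1$ and tightened limits $\underline q_i',\bar q_i'$, take

$$\pi_i=c_0\alpha\,(q_i-\underline q_i')_+\tanh\xi_i^+(v_i)+c_0\alpha\,(\bar q_i'-q_i)_+\tanh\xi_i^-(v_i).$$

This agrees with that network on $[\underline q_i',\bar q_i']$, and the positive parts keep it monotone outside this interval. It is admissible with $\ell=c_0\alpha$ for ReLU weights of any size. Condition (1) no longer has to be checked after training.

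When reactive power is cheap, monotonicity and (9) can be dropped as well, and the sampling bound does not involve $\kappa$.

**Proposition 1.** *Suppose each interval $[v^{nom}-c_i\bar q_i,\ v^{nom}-c_i\underline q_i]$ lies in $[\underline v_i+m_i',\ \bar v_i-m_i']$ for some $m_i'>0$. Define $L'$ by (8) with $(X+C,m')$ in place of $(X,m)$. Let $\hat v^k=v^k$, $h\alpha\le1$ and $hL'<2$. Then $q^k\to q^*$ for every $v^{env}$ and every sequence of policy outputs that are nonpositive above the band, zero in it and nonnegative below it.*

*Proof.* The iterates stay in $\mathcal S_q$ because $h\alpha\le1$. Outside the band, $|\nabla F_i|\ge m_i'$, and the policy output is zero or has the sign of $-\nabla F_i$. So $f_i\nabla F_i\le-m_i'|f_i|$ there. Inside the band, $f_i\nabla F_i\le-f_i^2$.

Let $\Psi'$ be $\Psi$ with margins $m'$. Lemma 1, applied to $X+C$ and $|f^k|$, gives

$$F(q^{k+1})\le F(q^k)-h(1-hL'/2)\,\Psi'(f^k).$$

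Thus $f^k\to0$. The action of the zero policy is componentwise no larger in magnitude than $f^k$, so it also tends to zero. That action is continuous on the compact set $\mathcal S_q$ and vanishes only at $q^*$. ∎

In the setting of Theorem 3, $L'\to L$ as $C\to0$. In this limit the sufficient threshold $2/L$ and the failure threshold $10/L$ differ by a factor of five.

## V. Example

The following numbers come from the formulas above. No simulation is involved.

Take a uniform line with $X_{ij}=x\min\{i,j\}$ and common values of $\Delta$, $m$ and $c$. If $j$ is the first bus of $\mathcal A$, the smallest row sum of $X$ over $\mathcal A$ is $xj|\mathcal A|$, and $|\mathcal A|\le n-j+1$. Hence

$$\Lambda=\frac{x\Delta}m\Big\lfloor\frac{(n+1)^2}4\Big\rfloor.$$

In the setting of Theorem 3, let $n=9$, $x=0.02$, $\Delta=1$, $m=0.05$, $c=0.01$, $\alpha=0.5$ and $\ell=0$. Then $\kappa=1$, $\Lambda=10$, $0.5\le\|X\|\le0.9$ and $L\le10.9$. With $m'=0.045$, we have $L'\le12.25$.

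| Result | Policy | Timing | Conclusion |
|---|---|---|---|
| [1, Thm. 1] | fixed; (1) forces secant gain $\le0.51$ | continuous time, $\alpha$ large enough | convergence |
| Theorem 2 | fixed, admissible, any finite slope | continuous time | exponential convergence |
| Theorem 1 | admissible, updated under (9) | $H\le0.009$, with $d^k=0$ | exponential convergence |
| Proposition 1 | sign condition only | $h\le0.16$, exact measurements | convergence |
| Theorem 3 | some fixed admissible policy | $2/3<h\le2$, exact measurements | periodic orbit |

## VI. Conclusions

On a linearized feeder, the safe gradient flow controller of [1] needs neither a gain bound nor a large barrier parameter. If the optimal voltages are strictly inside the deadband, one latency bound serves every monotone deadband policy. The constant $\|X\|+2\alpha\Lambda$ gives the order of the permissible sampling period on every feeder.

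Three questions remain open. We do not know whether the factor $\kappa$ in (10) is necessary. The failure threshold is proved only at a symmetric operating point. Nonlinear power flow is covered only through the error bound (11), so exact convergence on grids far from the linear model is not established.
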